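# The Price of Batching in Shape Constrained Thresholding Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the fixed budget Thresholding Bandit Problem (TBP) with $K$ arms, a monotone or concave sequence of means gives the same error exponent, up to constants, as a single arm. We ask how much adaptivity this needs, and determine the factor lost in the exponent when the samples are taken in $R$ batches. For monotone means the factor is $K^{1/R}$, whether or not the smallest gap is known. For concave means with a known gap it is $K^{2/(3^R-1)}$. Both rates are tight up to universal constants for all $K$ and $R$. For concave means with an unknown gap a third rate appears, $K^{2/(3^{R-1}+1)}$, which is tight up to a constant depending only on $R$. The one armed exponent needs $\Theta(\log K)$ batches under monotonicity, but only $\Theta(\log\log K)$ under concavity.

## 1 Introduction

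In a thresholding bandit problem, a learner spends $T$ samples on $K$ unknown distributions, the arms, and then declares which means lie above a given threshold. Without structure, every arm contributes to the error exponent (Locatelli et al., 2016). Cheshire, Ménard and Carpentier (2021) showed that a shape constraint changes this completely. If the means are monotone or concave, the optimal probability of error is $\exp(-\Theta(T\Delta_{\min}^2/\sigma^2))$ for large $T$, where $\Delta_{\min}$ is the smallest distance from a mean to the threshold. This is the rate for one arm. They also observed that the two shapes share this rate, although their worst case regrets $\sqrt{\log K/T}$ and $\sqrt{\log\log K/T}$ differ (Cheshire et al., 2020).

Their algorithms stop to look at the data order $\log K$ times. In dose finding, the application behind the monotone model (Garivier et al., 2017), each such stop means waiting for a cohort of patients. We therefore ask: *how many batches does it take for a shape constraint to reduce $K$ arms to one?* To our knowledge this has not been studied. The answer separates the two shapes in the problem dependent regime.

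**Monotone constraint, MTBP.** With $R$ batches, the optimal exponent is of order $\Delta_{\min}^2/(\sigma^2K^{1/R})$, and a parameter free algorithm attains it. Taking $R\asymp\log K$ recovers the bound of Cheshire et al. (2021) up to constants, and shows that their number of batches has the right order.

**Concave constraint, CTBP.** Here $\log K$ batches are exponentially more than needed. If the gap is known, $R$ batches cost a factor $K^{2/(3^R-1)}$. If it is unknown, they cost $K^{2/(3^{R-1}+1)}$, which amounts to losing almost one batch. With two batches, for instance, the factor rises from $K^{1/4}$ to $K^{1/2}$. Under monotonicity, or with unlimited adaptivity, not knowing the gap costs at most a constant.

**Organisation of the paper.** Section 2 defines the model, Section 3 states the bounds, Section 4 gives the algorithms and Section 5 discusses them. Appendices A and B cover earlier work and open points. The proofs are in Appendices C and D.

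## 2 Setting

**Problem formulation.** A problem $\nu$ consists of $K\ge3$ arms that are $\sigma^2$-sub-Gaussian, with means $\mu_1,\dots,\mu_K$. We shift the threshold to $0$ and assume that $\Delta_{\min}=\min_k|\mu_k|>0$. The learner must return the signs of all the means. We write $e_T^{\nu,\pi}$ for the probability that strategy $\pi$, with budget $T$, gets at least one sign wrong.

**Monotone case.** $\mathcal B_m$ is the class of problems with $\mu_1\le\dots\le\mu_K$. It is contained in the relaxed class $\mathcal B_{rm}$, where only the signs must be non-decreasing.

**Concave case.** $\mathcal B_c$ is the class with $\mu_{k-1}+\mu_{k+1}\le2\mu_k$ for $1<k<K$. The positive arms, if there are any, form an interval, which we denote by $[a,b]$.

**Strategy.** An *$R$-batch strategy* chooses, at the start of each of $R$ batches, how often to pull each arm in that batch. This choice, including the size of the batch, may depend on earlier batches and on internal randomness. The total number of pulls is at most $T$.

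**Price of batching.** The *price* $P_R(\mathcal B)$ is the infimum of the $P$ with the following property. For each $\Delta>0$ there are $R$-batch strategies $(\pi_T)$ such that
$$\liminf_{T\to\infty}-\frac1T\log e_T^{\nu,\pi_T}\ge\frac{\Delta^2}{\sigma^2P}\qquad\text{for all }\nu\in\mathcal B\text{ with }\Delta_{\min}\ge\Delta .$$
The *parameter free price* $P_R^{\rm free}(\mathcal B)$ is defined in the same way, except that $(\pi_T)$ may not depend on $\Delta$. A bounded price means a one armed exponent.

Throughout, $c$ and $C$ denote positive universal constants, and
$$N_k=\frac{3^k-1}{2},\qquad\text{so that}\quad N_0=0,\quad N_{k+1}=3N_k+1 .$$

## 3 Minimax rates

Each lower bound holds for all $R,T\ge1$ and $\Delta>0$. Its hard problem is Gaussian and comes from a finite family that depends on neither $T$ nor the strategy.

### 3.1 Batched monotone setting

**Theorem 1.** For every $R$-batch strategy $\pi$ there is a $\nu\in\mathcal B_m$, with all gaps equal to $\Delta$, such that
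$$e_T^{\nu,\pi}\ge\frac14\exp\left(-\frac{2T\Delta^2}{\sigma^2K^{1/R}}\right).$$

**Theorem 2.** Let $\nu\in\mathcal B_{rm}$, with any $K\ge1$, and let $T\ge124RK^{1/R}$. The parameter free $R$-batch algorithm B-MTB satisfies
$$e_T^{\nu}\le\exp\left(-\frac{T\Delta_{\min}^2}{1000\,\sigma^2K^{1/R}}+\frac12\log K+4R\right).$$

Dividing the budget evenly over the levels of a $K^{1/R}$-ary search would give the price $RK^{1/R}$. Theorem 2 removes the factor $R$.

### 3.2 Batched concave setting, known gap

**Theorem 3.** For every $R$-batch strategy $\pi$ there is a $\nu\in\mathcal B_c$ with $\Delta_{\min}\ge\Delta$ such that
$$e_T^{\nu,\pi}\ge\frac14\exp\left(-\frac{1600\,T\Delta^2}{\sigma^2K^{1/N_R}}\right).$$

**Theorem 4.** Let $\nu\in\mathcal B_c$ with $\Delta_{\min}\ge\Delta$, and let $T\ge4RK$. The $R$-batch algorithm B-CTB, given $\Delta$, satisfies
$$e_T^\nu\le4RK\exp\left(-\frac{c\,T\Delta^2}{\sigma^2K^{1/N_R}}\right).$$

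### 3.3 Batched concave setting, unknown gap

The next bound is expressed in the hard problem's own gap, which may be much larger than $\Delta$. It therefore does not conflict with Theorem 4.

**Theorem 5.** For every $R$-batch strategy $\pi$ there is a $\nu\in\mathcal B_c$ with $\Delta_{\min}\ge\Delta$ such that
$$e_T^{\nu,\pi}\ge\frac14\exp\left(-\frac{1600\,T\Delta_{\min}^2}{\sigma^2K^{1/(N_{R-1}+1)}}\right).$$

**Theorem 6.** Let $\nu\in\mathcal B_c$.

(a) Let $n=C4^RK\log K$ and $T\ge2n$. The parameter free $R$-batch algorithm PF-CTB satisfies
$$e_T^\nu\le2n\exp\left(-\frac{c\,T\Delta_{\min}^2}{\sigma^2\,3^RK^{1/(N_{R-1}+1)}}\right).$$

(b) Let $T\ge CK\log K$. The parameter free algorithm PF-CTB⁺ uses at most $C\log\log K$ batches and satisfies
$$e_T^\nu\le\exp\left(-c\,T\Delta_{\min}^2/\sigma^2+C\log K\right).$$

As the hard families are finite, one member of each is hard for infinitely many $T$. The six theorems therefore give the prices.

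**Corollary 7.** Up to universal constants,
$$P_R(\mathcal B_m)\asymp P_R^{\rm free}(\mathcal B_m)\asymp K^{1/R},\qquad P_R(\mathcal B_c)\asymp K^{2/(3^R-1)},$$
$$K^{2/(3^{R-1}+1)}\lesssim P_R^{\rm free}(\mathcal B_c)\lesssim3^RK^{2/(3^{R-1}+1)} .$$
For any sufficiently large constant $P$, the least $R$ with price at most $P$ is $\Theta(\log K)$ for $\mathcal B_m$ and $\Theta(\log\log K)$ for $\mathcal B_c$. This holds with or without knowledge of the gap.

## 4 Optimal algorithms in the batched regime

### 4.1 Monotone case MTBP

A *position* $j\in\{0,\dots,K\}$ stands for the classification in which arm $k$ is positive exactly when $k>j$. A *question* about an arm takes $n$ fresh pulls, and its answer is the sign of their mean. Let $F_j$ count the answers so far that contradict position $j$.

> **Algorithm 1: B-MTB.** Set $M=\lceil30K^{1/R}\rceil$ and $n=\lfloor T/(4MR)\rfloor$. In each of the $R$ batches:
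> 1. Pick $\hat\jmath\in\arg\min_jF_j$. Define distributions $q_j\propto e^{-F_j}$ and $q'_j\propto e^{-F_j}\mathbf 1\{j\ne\hat\jmath\}$.
> 2. For each $p\in\{q,q'\}$ and $i=1,\dots,M$, find the smallest $j$ with $p_0+\dots+p_j\ge i/M$. Ask one question about arm $j$ and one about arm $j+1$, skipping arms that do not exist.
> 3. Collect all the answers and update $F$.
>
> Return a position that minimises $F_j$.

### 4.2 Concave case CTBP

An *estimate at level $d$* of an arm is the mean $\hat\mu$ of $\lceil u/d^2\rceil$ fresh pulls, and its *weight* is $d^{-2}$. We set $u=T/(2H)$, where $H$ is the deterministic bound on the algorithm's total weight computed in Appendix D. A *window* is an interval of arms. The *$d$-grid* of a window $W$ is $W\cap\{\min W+id:i\ge0\}$.

> **Zoom$(W,d,\theta)$, one batch.** Estimate the $d$-grid of $W$ at level $d$. Let $p$ be a grid point with the largest estimate, and put
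> $$x=\min\big(\{p\}\cup\{\text{grid points }y:\hat\mu_y\ge-d\theta/2\}\big).$$
> Return $W\cap(x-d,x+d]$.

The parameter $\theta$ is a guess of the scale of the means near $a$. It is needed only after the batch has been sampled. The value $\theta=-\infty$ gives $x=p$.

> **Track$(W,k,\theta)$, $k$ batches.** Let $m$ be the least power of two with $m\ge\max(4,2|W|^{1/N_k})$. Put $y_1=m$ and $y_{j+1}=my_j^3/2^j$. For $j=k-1,\dots,1$, replace $W$ by Zoom$(W,y_j/2,\theta)$. In the last batch, estimate every arm of $W$ at level 1.

These routines look for $a$. Their *mirror images*, obtained by reversing the order of the arms, look for $b$.

> **Algorithm 2: B-CTB.** Run Track$([K],R,\Delta)$ and its mirror image in parallel. Declare positive the smallest interval, possibly empty, that contains every arm with a positive estimate at level 1.

When $\Delta$ is unknown, we derive guesses for $\theta$ from the height of a positive arm, the *anchor*. In the next routine, $m$ is the least power of 8 with $m\ge K^{1/(N_{R-1}+1)}$, and the input satisfies $|W|\le m^{N_{k-1}+1}$.

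> **Scan$(W,k)$, $k$ batches.** If $k=1$, estimate every arm of $W$ at level 1. Otherwise put $L=m^{N_{k-1}}=8^I$, $D=m^{N_{k-2}+1}/4$ and $L_i=L/2^i$.
>
> *First batch.* For $i=0,\dots,I$, estimate the $L_i$-grid $G_i$ of $W$ at level $4^i$. Also estimate the $D$-grid at level $D$, and let $p$ be a point of it with the largest estimate. The anchors are those of $p-D,p,p+D$ that lie in $W$, together with the first point of $G_0$ that has a positive estimate, if there is one.
>
> *Remaining batches.* Run the following in parallel.
> 1. Scan$(W\cap(p-2D,p+D),\,k-1)$.
> 2. For each anchor $g$, obtain an estimate $\hat\mu_g$ at level 1 in the next batch.
> 3. For each anchor $g$ and $i=0,\dots,I$, let $z$ be the minimum of $g$ and the points of $G_i$ whose level $4^i$ estimate is positive. Run Track$(W\cap(z-2L_i,z+L_i],\,k-1,\,\hat\mu_g/8^{i+1})$.

> **Algorithm 3: PF-CTB.** Run Scan$([K],R)$ and its mirror image in parallel. Classify as in Algorithm 2.

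For the last algorithm, put $n_j=2^{2^j}$, $Q=\lceil\log_2\log_2K\rceil$ and $J=1+\lceil\log_8K\rceil$. Let $j_0$ be the least $j\ge0$ with $n_j\ge J$. To *descend to $j'$ with parameter $\theta$*, start from $W=[K]$ and replace $W$ by Zoom$(W,n_j/2,\theta)$ for $j=Q-1,\dots,j'$.

> **Algorithm 4: PF-CTB⁺.** Stages 1 and 2 share a budget of $T/2$.
> 1. Descend to $0$ with $\theta=-\infty$, then estimate the remaining arms at level 1. If no estimate is positive, declare all arms negative. Otherwise let $g$ be an arm with $\hat\mu_g>0$.
> 2. In parallel for $i=0,\dots,J-1$, descend to $j_0$ with $\theta=\hat\mu_g/8^{i+1}$. List $g$ and all arms to its left that lie in a resulting window.
> 3. Run B-MTB on this list with budget $T/4$ and $\lceil\log(J^3+1)\rceil$ batches. Let $\hat a$ be the first arm declared positive, or $g$ if there is none.
>
> Obtain $\hat b$ in parallel from the mirror images of stages 2 and 3. Declare $[\hat a,\hat b]$ positive.

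## 5 Discussion

### 5.1 The algorithms

Where a concave sequence crosses the threshold, it jumps by at least $2\Delta_{\min}$. Further out it is at least as steep. Locating the crossing to within $d$ arms therefore needs only precision $d\Delta_{\min}$. On a window of $n$ arms this has weight $(n/d)\,d^{-2}$, against $n/d$ for a monotone sequence. So each batch takes a cube root of the window, which explains the base 3.

The positive side may be flat, however. The learner is then looking for a bend of a particular scale, and one concave sequence can contain bends of many scales. Theorem 5 exploits this. Scan overcomes it by measuring an anchor, which it can do only from the second batch on.

### 5.2 Problem classes and optimality

Since $\Delta$ is arbitrary in Theorem 5, the hard means can be scaled into any neighbourhood of the threshold. Their gaps do span many orders of magnitude, and this is unavoidable. Suppose it is known that $\Delta_{\min}\in[\Delta,\rho\Delta]$. Running the tracks of B-CTB in parallel for all $\theta=2^i\Delta\le\rho\Delta$, $i\geq 0$, then has price $O(K^{1/N_R}(1+\log\rho))$, by Lemmas 9 and 11.

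### 5.3 Comparison of rates between settings

| Setting | Price | $R=2$ | $R=3$ | $R=4$ | Batches for bounded price |
|---|---|---|---|---|---|
| Monotone | $K^{1/R}$ | $K^{1/2}$ | $K^{1/3}$ | $K^{1/4}$ | $\log K$ |
| Concave, known gap | $K^{2/(3^R-1)}$ | $K^{1/4}$ | $K^{1/13}$ | $K^{1/40}$ | $\log\log K$ |
| Concave, unknown gap | $K^{2/(3^{R-1}+1)}$ | $K^{1/2}$ | $K^{1/5}$ | $K^{1/14}$ | $\log\log K$ |

With one batch all three prices are of order $K$, so neither shape helps. The last column shows that the contrast between $\log K$ and $\log\log K$, known for worst case regret, is also present in the problem dependent regime.

## A Related work

**Limited adaptivity.** Batches have been studied for cumulative regret (Perchet et al., 2016), for best arm identification (Agarwal et al., 2017; Tao et al., 2019) and for noisy selection (Braverman et al., 2016). These models have no shape constraint. Our lower bounds use the standard change of measure (Garivier et al., 2019), with reference means that vary from batch to batch, as in Komiyama et al. (2022).

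**Monotone constraint.** Without noise, it is classical that $R$ rounds of about $K^{1/R}$ comparisons suffice. Weighting positions by the number of answers they contradict goes back to Berlekamp (1964), Burnashev and Zigangirov (1974) and Rivest et al. (1980); see also Karp and Kleinberg (2007). Ellis and Nyman (2009) study liar games in two batches, with questions that are not restricted to comparisons. Our contribution is the tight exponent for every $R$.

**Concave constraint.** The closest work on batches is by Duchi et al. (2018). They show that, in fixed dimension, order $\log\log n$ rounds of $n$ samples nearly attain the sequential rate of convex optimisation. The trade between mesh and precision behind Theorems 3 and 4 is of the same kind as theirs. Their goal is a worst case optimisation error, where the budget dictates the relevant scale, so the question answered by Theorems 5 and 6 does not arise. The idea of finding a positive arm and then solving two relaxed monotone problems, used in PF-CTB⁺, is from Cheshire et al. (2021).

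## B Potential further work

We do not know whether the factor $3^R$ in Theorem 6(a) can be removed. Also, our concave upper bounds assume a budget at least linear in $K$. This does not affect the exponents, but it leaves the batched concave problem open for smaller budgets.

## C Proofs relating to the monotone setting

All three lower bounds use the following construction. Fix a strategy and vectors $v^1,\dots,v^R\in\mathbb R^K$. Let $\bar{\mathbb P}$ be the law of the experiment in which arm $k$ has distribution $\mathcal N(v^r_k,\sigma^2)$ during batch $r$. Let $Tw^r_k$ be the expected number of pulls of arm $k$ in batch $r$ under $\bar{\mathbb P}$.

The $w^r_k$ sum to at most 1, and $w^r$ depends only on $v^1,\dots,v^{r-1}$. We may therefore choose $v^r$ after inspecting $w^r$.

**Lemma 8.** Let $\lambda,\lambda'$ have different sign vectors. Suppose that $\sum_{r,k}w^r_k(v^r_k-\mu_k)^2\le\kappa$ for both $\mu=\lambda$ and $\mu=\lambda'$. Then on one of these two Gaussian problems the error probability is at least $\frac14e^{-T\kappa/\sigma^2}$.

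*Proof.* For one choice of $\mu$, the event $\mathcal E$ that the output is wrong for $\mu$ has $\bar{\mathbb P}(\mathcal E)\ge1/2$. The chain rule, data processing and the inequality $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$ give
$$\frac{T\kappa}{2\sigma^2}\ge\mathrm{KL}(\bar{\mathbb P},\mathbb P_\mu)\ge\frac12\log\frac1{\mathbb P_\mu(\mathcal E)}-\log2 .\qquad\square$$

We call $\sum_kw^r_k(v^r_k-\mu_k)^2$ the *cost* of batch $r$.

**Proof of Theorem 1.** Put $m=K^{1/R}-1$ and $W_0=[K]$. In batch $r$, let $t_r=\sum_kw^r_k$ and $b_r=\max(1,\lceil mRt_r\rceil)$. Take $b_r$ disjoint subwindows of $W_{r-1}$, each of size $\lfloor|W_{r-1}|/b_r\rfloor$, and let $W_r$ be one with the least $w^r$-mass. Let $v^r$ equal $-\Delta$ to the left of $W_r$, zero on $W_r$, and $\Delta$ to its right.

By the AM–GM inequality,
$$b_1\cdots b_r\le\prod_{s\le r}(1+mRt_s)\le(1+m)^R=K.$$
Hence $|W_r|=\lfloor K/(b_1\cdots b_r)\rfloor\ge1$ for every $r$.

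Pick $k^*\in W_R$. Let $\lambda,\lambda'$ equal $-\Delta$ to the left of $k^*$ and $\Delta$ to its right, with the values $\Delta$ and $-\Delta$ at $k^*$. For both, batch $r$ costs $\Delta^2w^r(W_r)\le\Delta^2\min(t_r,1/(mR))$. The total cost is at most $\Delta^2\min(1,1/m)\le2\Delta^2K^{-1/R}$, and Lemma 8 concludes. $\square$

**Proof of Theorem 2.** Let $j^*$ be the true position, and define
$$Z=\sum_{j\ne j^*}e^{-F_j-F_{j^*}}.$$
Initially $Z=K$.

*Step 1: One of the two distributions is suitable.* At the start of a batch, let $\pi_j\propto e^{-F_j}$ be the distribution on the positions $j\ne j^*$. If $j^*=\hat\jmath$, then $\pi=q'$. Otherwise $q_{j^*}\le1/2$, so $\pi_j\le2q_j$. In both cases some $p\in\{q,q'\}$ satisfies $\pi\le2p$.

*Step 2: Each batch shrinks $Z$, whatever the answers.* Put $I_j=(j^*,j]$ for $j>j^*$, and $I_j=[j,j^*)$ for $j<j^*$. At least $Mp(I_j)-1$ of the $M$ quantiles of $p$ lie in $I_j$, counted with multiplicity.

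Each such quantile $i$ produces a question on which $j$ and $j^*$ disagree. It is the question about arm $i$ if $j>j^*$, and about arm $i+1$ if $j<j^*$. Each of these questions adds one to $F_j+F_{j^*}$. The batch therefore multiplies $Z$ by at most
$$\sum_{j\ne j^*}\pi_je^{1-Mp(I_j)}\le2e\sum_{j\ne j^*}p_je^{-Mp(I_j)}\le4e\int_0^\infty e^{-Mx}dx=\frac{4e}M .$$
The second inequality holds because the terms on each side of $j^*$ form a lower Riemann sum. Since $M\ge4e^2K^{1/R}$, we end with $Z\le e^{-R}$.

*Step 3: An error needs many wrong answers.* If the output is $j\ne j^*$, then $F_j\le F_{j^*}$. Thus $e^{-2F_{j^*}}\le Z\le e^{-R}$, and at least $s=\lceil R/2\rceil$ answers are wrong.

There are at most $4MR$ questions. Conditionally on the earlier ones, each is answered wrongly with probability at most $\varepsilon=e^{-n\Delta_{\min}^2/(2\sigma^2)}$. Hence
$$e_T^\nu\le\min\left(1,\binom{4MR}{s}\varepsilon^s\right)\le\min\big(1,(8eM\varepsilon)^s\big)\le(8eM\varepsilon)^{R/2}.$$
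Substituting $n\ge T/(8MR)$ and $M\le31K^{1/R}$ gives the theorem. $\square$

## D Proofs relating to the concave setting

Put $E_k=(3^k-2k-1)/4$. Then $E_0=0$, $E_{k+1}=3E_k+k$ and $E_k\le N_k/2$.

### D.1 Lower bounds

For an integer $M\ge1$, define
$$d_R=1,\qquad d_{r-1}=8^{R-r}Md_r^3 .$$
By induction,
$$d_{R-k}=M^{N_k}8^{E_k}\le(3M)^{N_k}.\tag{1}$$

The constant sequences $\pm\Delta$, with $v^r=0$, satisfy Lemma 8 with $\kappa=\Delta^2$. This proves Theorems 3 and 5 when the power of $K$ in the statement is less than 3. From now on we assume that it is at least 3.

**Proof of Theorem 3.** Take $M=\lfloor K^{1/N_R}/3\rfloor\ge K^{1/N_R}/6$. Then $d_0\le K$ by (1).

*Step 1: Construction.* Put $x_0=1/2$. In batch $r$, consider the points $x=x_{r-1}+id_r$ for $0\le i<d_{r-1}/d_r$. The sets $\{k:|k-x|<d_r\}$ cover each arm at most twice. So we can choose one of these points, $x_r$, whose set $J_r$ satisfies
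$$w^r(J_r)\le2d_r/d_{r-1}.\tag{2}$$
Finally let $x_{R+1}$ be either $x_R$ or $x_R+1$. All these points are half-integers, and $x_s\in[x_r,x_r+d_r]$ for $s>r$.

For $1\le r\le R+1$ define
$$S_r=2^{R+2-r}\Delta,\qquad\ell_r(k)=S_r(k-x_r),\qquad v^r=\min(\Delta,\ell_1,\dots,\ell_r),$$
and let $\lambda=v^{R+1}$. As a minimum of affine functions, $\lambda$ is concave. Every $|\ell_r(k)|$ is at least $\Delta$, so all gaps are at least $\Delta$. Also $\lambda_k>0$ exactly when $k>x_{R+1}$. The two choices of $x_{R+1}$ thus give different signs to arm $x_R+1/2\in[K]$.

*Step 2: Cost.* Fix $r\le R$ and $s>r$. If $k>x_r+d_r$, then $\ell_s(k)\ge\Delta$. If $k<x_r+d_r$, then
$$\ell_s(k)\ge-\tfrac12S_r(x_r+d_r-k).\tag{3}$$
The right side of (3) is at least $\ell_r(k)$ when $k<x_r-d_r$, and at least $-S_rd_r$ on $J_r$. Therefore $\lambda=v^r$ outside $J_r$, and $|\lambda-v^r|\le2S_rd_r$ on $J_r$. By (2), batch $r$ costs at most
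$$\frac{2d_r}{d_{r-1}}(2S_rd_r)^2=\frac{128\,\Delta^2}{2^{R-r}M}.\tag{4}$$
Lemma 8 applies with $\kappa=256\Delta^2/M$. $\square$

**Proof of Theorem 5.** For $R=1$ the claim follows from Theorem 3. Let $R\ge2$ and $M=\lfloor K^{1/(N_{R-1}+1)}/3\rfloor$. By (1), $2Md_1\le K$.

*Step 1: A first batch with many scales.* Among $M$ disjoint windows of $2d_1$ arms, choose one, $W$, with $w^1(W)\le1/M$. Let $x_1$ be its midpoint, a half-integer. Put $J=d_1/d_2$ and $B=2^{R+1}d_1$. For $j=1,\dots,J$ define
$$y_j=x_1+(j-1)d_2,\qquad\Delta_j=B^{J-j}\Delta,\qquad g_j(k)=2^R\Delta_j(k-y_j).$$
Let $f(k)=2\Delta_1(x_1+d_1-k)$, and set
$$v^1=\min(0,f,g_1,\dots,g_J).$$

*Step 2: Choosing the scale.* The vector $w^2$ is now determined. By the covering argument used for (2), there is a $j$ such that $J_2=\{k:|k-y_j|<d_2\}$ satisfies
$$(w^1+w^2)(J_2)\le2d_2/d_1.\tag{5}$$
Put $x_2=y_j$ and $h=\min(f,g_1,\dots,g_j)$. Continue the previous construction with $\Delta_j$ in place of $\Delta$, so that $\ell_2=g_j$, but now use
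$$v^r=\min(h,\Delta_j,\ell_2,\dots,\ell_r)\quad(2\le r\le R+1),\qquad\lambda=v^{R+1}.$$

Again $\lambda$ is concave, and its gaps are at least $\Delta_j\ge\Delta$. It is positive exactly on $(x_{R+1},x_1+d_1)$. Since $x_R+1\le x_1+d_1$, the two choices of $x_{R+1}$ give different sign vectors.

Taking a minimum with $h$ does not increase differences. So for $r\ge2$ we still have $\lambda=v^r$ outside $J_r$, and $|\lambda-v^r|\le2S_rd_r$ on $J_r$.

*Step 3: The first batch.* Write $\lambda=\min(h,A)$ and $v^1=\min(h,A')$, where
$$A=\min(\Delta_j,\ell_3,\dots,\ell_{R+1}),\qquad A'=\min(0,g_{j+1},\dots,g_J).$$
There are three regions.

- If $k>x_1+d_1$, then $h(k)<0\le A(k),A'(k)$. Hence $\lambda_k=v^1_k$.
- If $k<y_j-d_2$, then $A(k)\ge g_j(k)$ by (3). For $i>j$ we have $y_i-k\le(y_j-k)+d_1\le B(y_j-k)$, so $g_i(k)\ge g_j(k)$. Hence $A'(k)\ge g_j(k)$ too, and $\lambda_k=h(k)=v^1_k$.
- All other arms lie in $W$. There $|A'|\le2^R(\Delta_j/B)\,2d_1=\Delta_j$. To the right of $J_2$ we have $A=\Delta_j$, so $|\lambda-v^1|\le2\Delta_j$. On $J_2$ we have $-S_2d_2\le A\le\Delta_j$, so $|\lambda-v^1|\le2S_2d_2$.

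*Step 4: Total cost.* The first batch costs at most $4\Delta_j^2/M+w^1(J_2)(2S_2d_2)^2$. By (5), the second term and the cost of batch 2 are together bounded by (4) with $r=2$ and $\Delta_j$ in place of $\Delta$. Later batches also obey (4). Lemma 8 therefore applies with $\kappa=260\Delta_j^2/M$. Since $\Delta_j\le\Delta_{\min}$ for both problems, the theorem follows. $\square$

### D.2 Upper bounds

Fix $\nu\in\mathcal B_c$ and $0<\Delta\le\Delta_{\min}$. Let $\xi$ be the event that every estimate made at a level $d$ is within $d\Delta/20$ of its mean.

**Lemma 9.** Suppose that an algorithm always makes at most $n$ estimates, of total weight at most $H$, and that $T\ge2n$. Then it respects the budget, and
$$\mathbb P(\xi^c)\le2n\exp\left(-\frac{T\Delta^2}{1600H\sigma^2}\right).$$

*Proof.* The number of pulls is at most $uH+n\le T$. Given the past, each estimate fails with probability at most $2\exp(-u\Delta^2/(800\sigma^2))$. Take a union bound. $\square$

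On $\xi$, estimates at level 1 have the correct sign. So all three concave algorithms are correct on $\xi$ when no arm is positive. Otherwise, Algorithms 2 and 3 are correct on $\xi$ as soon as $a$ and $b$ are estimated at level 1. By symmetry we treat only $a$. The bounds on weights and numbers of estimates below hold for all problems and all samples.

Let $s=\mu_a-\mu_{a-1}\ge2\Delta$, with $s=\infty$ if $a=1$. By concavity, the means rise by at least $s$ per arm up to $a$, and fall by at least $2\Delta$ per arm from $b$ onwards. In particular,
$$\mu_y<-sd\qquad\text{for }y\le a-1-d.\tag{6}$$
Call $\theta$ *admissible* if $\Delta/10\le\theta\le s$.

**Lemma 10.** On $\xi$, the following hold for Zoom$(W,d,\theta)$.

(i) If $W$ meets $[a,b]$, then $p$ is at distance less than $d$ from $W\cap[a,b]$.

(ii) If $a\in W$ and $\theta$ is admissible, then the returned window contains $a$.

*Proof.* (i) Write $W\cap[a,b]=[a',b']$. Suppose that $p\le a'-d$. Then $a'=a$, and $p+d$ is a grid point with $\mu_{p+d}\ge\mu_p+2d\Delta$. On $\xi$ this contradicts the choice of $p$. If $p\ge b'+d$, the grid point $p-d$ gives the same contradiction.

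(ii) By (6), a grid point $y<a-d$ has $\hat\mu_y<-sd+d\Delta/20\le-d\theta/2$. Together with (i), this gives $x\ge a-d$.

It remains to show that $x<a+d$. If $[a,b]$ contains a grid point, the first such point $y$ satisfies $y<a+d$ and $\hat\mu_y>-d\Delta/20\ge-d\theta/2$. Hence $x\le y<a+d$. If $[a,b]$ contains no grid point, then $p<a+d$, since otherwise (i) would place the grid point $p-d$ in $[a,b]$. $\square$

**Lemma 11.** Track$(W,k,\theta)$ makes at most $kK$ estimates, of total weight at most $36|W|^{1/N_k}$. On $\xi$, if $a\in W$ and $\theta$ is admissible, it estimates $a$ at level 1.

*Proof.* By induction,
$$y_j=m^{N_j}2^{-E_j}\ge(m/2)^{N_j}\ge2^j .$$
Thus $y_k\ge|W|$, and the window entering step $j$ has at most $y_{j+1}$ arms. With $d=y_j/2$, the ratio $y_{j+1}/d$ is a positive integer, so it bounds the size of the grid. Step $j$ then has weight at most $y_{j+1}/d^3=8m2^{-j}$.

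The last batch has weight at most $m$. The total is at most $9m\le36|W|^{1/N_k}$. The final claim follows from Lemma 10(ii). $\square$

**Proof of Theorem 4.** The value $\theta=\Delta$ is admissible. Apply Lemma 11, and then Lemma 9 with $H=72K^{1/N_R}$ and $n=2RK$. $\square$

For the rest of the paper we take $\Delta=\Delta_{\min}$.

**Lemma 12.** Let $g\in[a,b]$ satisfy $g-a<8^I$ and $|\hat\mu_g-\mu_g|\le\Delta/20$. Let $i$ be the largest index in $\{0,\dots,I\}$ with $8^i\Delta\le\mu_g$. Then $\theta=\hat\mu_g/8^{i+1}$ is admissible.

*Proof.* We have $0.95\mu_g\le\hat\mu_g\le1.05\mu_g$, so $\theta\ge0.95\Delta/8\ge\Delta/10$. If $i<I$, then $\theta<1.05\Delta\le s$. If $i=I$ and $a>1$, concavity gives $\mu_g<\mu_g-\mu_{a-1}\le(g-a+1)s\le8^Is$, so again $\theta\le s$. If $a=1$, then $s=\infty$. $\square$

**Proof of Theorem 6(a).** The size condition of Scan holds initially by the choice of $m$. It holds in each recursive call because $3D\le m^{N_{k-2}+1}$.

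We show by induction on $k$ that, on $\xi$, Scan$(W,k)$ estimates $a$ at level 1 whenever $a\in W$. This is clear for $k=1$. Let $k\ge2$ and $b'=\min(b,\max W)$. The argument of Lemma 10(i) gives
$$a-D<p<b'+D.\tag{7}$$

*Step 1: Short intervals.* If $b'-a<D$, then $a\in(p-2D,p+D)$ by (7), and the recursive call succeeds. Assume from now on that $b'-a\ge D$.

*Step 2: Some anchor $g\in[a,b']$ has $g-a<L$.* If $G_0$ meets $[a,b']$, its first point with a positive estimate is such an anchor. Otherwise $b'-a<L$, and by (7) one of $p-D,p,p+D$ lies in $[a,b']$.

Choose $i$ for this anchor as in Lemma 12. The track indexed by $(g,i)$ then has an admissible parameter.

*Step 3: That track starts from a window containing $a$.* We have $L_i\ge4^i$, since $L\ge8^i$. By (6), every point of $G_i$ below $a-L_i$ has mean less than $-2\cdot4^i\Delta$, so its estimate is negative. Hence $z\ge a-L_i$.

If $g<a+2L_i$, then $z<a+2L_i$. Otherwise $G_i$ has a point $y\in[a+L_i,a+2L_i)\subset[a,g]$. By concavity,
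$$\mu_y\ge\frac{y-a}{g-a}\,\mu_g\ge2^{-i}\mu_g\ge4^i\Delta .$$
The estimate of $y$ is then positive, and again $z<a+2L_i$. So $a\in(z-2L_i,z+L_i]$, and Lemma 11 completes the induction.

*Step 4: Budget.* Consider one call with $k\ge2$, leaving out its recursive call, and write $N=N_{k-1}$. Recall that $|W|\le mL$.

- The grids $G_i$ have total weight at most $\sum_im2^i16^{-i}\le2m$.
- The $D$-grid has weight at most $mL/D^3=64/m\le8$.
- The anchors have total weight at most 4.
- By Lemma 11, the tracks have total weight at most
$$4\cdot36\sum_{i\ge0}(3L2^{-i})^{1/N}\le\frac{432\,m}{1-2^{-1/N}}\le864\,mN .$$

The call with $k=1$ has weight at most $m$. Summing over $k\le R$ and over both mirror images, we may take
$$H=C3^RK^{1/(N_{R-1}+1)}.$$

Each call makes at most $CR(I+1)K$ estimates, and $I\le N_{R-1}\log_8m\le3^R+\log_8K$. So there are at most $n=C4^RK\log K$ estimates in all. Lemma 9 concludes. $\square$

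**Proof of Theorem 6(b).**

*Step 1: Budget.* In a descent, the window entering step $j$ has at most $n_{j+1}=n_j^2$ arms. That step makes at most $2n_j$ estimates, of total weight at most $8/n_j$. A descent to $j'$ therefore has weight at most $16/n_{j'}$, and it makes at most $4n_{Q-1}\le4K$ estimates.

Since $n_{j_0}\ge J$, stages 1 and 2 have total weight at most $C$ and make at most $CK\log K$ estimates. Lemma 9, with budget $T/2$, gives
$$\mathbb P(\xi^c)\le CK\log K\,e^{-cT\Delta^2/\sigma^2}.$$

*Step 2: The list contains $a$.* Work on $\xi$. By Lemma 10(i), every window of stage 1 meets $[a,b]$. So that stage finds an arm $g\in[a,b]$.

Lemma 12 with $I=J-1$ shows that one parameter in stage 2 is admissible. By Lemma 10(ii), the list then contains $a$. All its arms are at most $g$, so their signs are non-decreasing and $a$ is the first positive one.

*Step 3: The final search.* Since $n_{j_0}\le J^2$, the list has $K'\le J^3+1$ arms. With $R'=\lceil\log(J^3+1)\rceil$ we have $(K')^{1/R'}\le e$. Conditionally on stages 1 and 2, and on $\xi$, Theorem 2 bounds the probability that $\hat a\ne a$ by $\exp(-cT\Delta^2/\sigma^2+5R')$. The same bound holds for $\hat b$.

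A union bound gives the stated error probability. The number of batches is at most $2Q+1+R'\le C\log\log K$. $\square$
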